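# Signal-to-noise limits of random integration for testing equality of high dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random integration builds a multivariate test by averaging a univariate statistic over projection directions. We ask how large a signal-to-noise ratio it can reach when both the univariate statistic and the weight are arbitrary. We consider two elliptical populations whose scatter matrices differ by a randomly rotated relative disturbance of operator norm at most $1/4$. For normal populations we find the largest ratio exactly, for all sample sizes and every dimension $p\ge2$. The local efficiency against traceless disturbances is then $\{2(p-1)/(3p)\}^{1/2}$. For multivariate $t$ populations with $d$ degrees of freedom, it is asymptotic to $\sqrt2\,d/p$ as $p\to\infty$. When $d>4$, there is a covariance difference for which the ratio of every integral over directions tends to zero if the sample sizes are $o(p)$, although an integral over pairs of directions detects it with sample sizes that do not depend on $p$. We derive consequences for power under additional conditions on the statistic, and show that some such condition is necessary.

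*Key words and phrases:* Covariance matrix, Elliptical distribution, High-dimensional data, Random integration, Sliced statistic.

## 1. Introduction

Two groups of high-dimensional observations can be compared by projecting both onto a line, applying a univariate method, and averaging over lines. Since one-dimensional projections determine a distribution, nothing is lost at the population level. This paper measures what is lost in a sample.

Consider independent samples $\mathbf X_1,\dots,\mathbf X_m$ and $\mathbf Y_1,\dots,\mathbf Y_n$ in $\mathbb R^p$, with covariance (or scatter) matrices $\Sigma_1$ and $\Sigma_2$, and the hypotheses
$$H_0:\Sigma_1=\Sigma_2\quad vs\quad H_1:\Sigma_1\ne\Sigma_2. \tag{1.1}$$
Write $D=\Sigma_1-\Sigma_2$. Li and Chen (2012) tested (1.1) with an unbiased estimator of $\operatorname{tr}D^2$. Jiang et al. (2023) integrated the squared difference of the projected variances against the standard normal density $\phi$, obtaining
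$$\mathrm{RI}(D)=\int(\alpha^\top D\alpha)^2\phi(\alpha)\,d\alpha=(\operatorname{tr}D)^2+2\operatorname{tr}D^2 .$$
They suggested studying other weights and weaker distributional assumptions. One may also change the univariate statistic. This gives the energy distance (Baringhaus and Franz, 2004), projection averaging (Kim et al., 2020) and sliced Wasserstein statistics (Tran and Schreuder, 2025). We ask how well the best member of this whole family can do.

The closest earlier results concern particular statistics. Chakraborty and Zhang (2021) and Zhu and Shao (2021) showed that common distance and kernel tests detect only means and traces when the dimension is very large relative to the sample sizes. Yan and Zhang (2023) determined which moments smooth isotropic kernels detect, in a linear model with independent coordinates. There, differences beyond means and traces can become visible at sample sizes of order $\sqrt p$. Wang (2026) gave power benchmarks for random integration tests of means, and Hansen et al. (2026) proved local optimality of Frobenius tests against dense covariance alternatives. We know of no earlier bound covering all univariate statistics and all weights.

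For the elliptical model of Section 2, we obtain three such results on the signal-to-noise ratio.

1. For normal data, the square of the best ratio is an explicit series. At identity covariance, the known-mean form of the statistic of Jiang et al. (2023) asymptotically attains its second term.
2. For multivariate $t$ data, the sample size at which the best ratio becomes large is determined by the trace and the operator norm of the disturbance. It can exceed the sample size needed with two-dimensional projections by a factor of order $p$.
3. For every smooth elliptical family, the local efficiency against traceless disturbances is bounded in terms of the Fisher information for scale. The bound is attained for normal data, and asymptotically as $p\to\infty$ for $t$ data.

Section 2 states the results and their consequences for power. Section 3 gives examples, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

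## 2. Methodology and main results

Let $p,m,n\ge2$, $N=m+n$ and $\nu=mn/N$. Put $c_i=n/N$ for $i\le m$ and $c_i=-m/N$ for $i>m$, so that $\sum_ic_i^2=\nu$. Let $\mathbf Z,\mathbf Z_1,\dots,\mathbf Z_N$ be independent, with a common positive spherically symmetric density. The pooled observations, with the $\mathbf X$'s listed first, are
$$\mathbf W_i=\Sigma^{1/2}(I+c_iH)^{1/2}\mathbf Z_i,\qquad i=1,\dots,N. \tag{2.1}$$
Here $\Sigma$ is positive definite. Throughout, $H$ is symmetric with operator norm $\|H\|\le1/4$. Thus $\Sigma$ is the pooled scatter matrix and $D=\Sigma^{1/2}H\Sigma^{1/2}$.

Let $W$ be the $N\times p$ matrix with rows $\mathbf W_i^\top$, and $P_H$ its law. The null law is $P_0$. To express that the orientation of the disturbance is unknown, let $\bar P_H$ be the average of $P_{OHO^\top}$ over a Haar orthogonal matrix $O$.

A *sliced statistic* is a statistic of the form
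$$T=\int f(\alpha,W\alpha)\,w(d\alpha),\qquad \int\{E_0f^2(\alpha,W\alpha)\}^{1/2}\,w(d\alpha)<\infty, \tag{2.2}$$
where $w$ is a $\sigma$-finite measure on $\mathbb R^p\setminus\{0\}$ and $f$ is measurable. The function $f$ sees both projected samples in full, so it may rank or studentize them. Both $f$ and $w$ may depend on $\Sigma$, $H$ and the law of $\mathbf Z$. Define
$$\mathrm{SNR}(T)=\frac{\bar E_HT-E_0T}{(\operatorname{Var}_0T)^{1/2}},\qquad S(H)=\sup\{\mathrm{SNR}(T):T\text{ sliced},\ \operatorname{Var}_0T>0\}.$$
Let $S^*(H)$ be the same supremum over all square-integrable statistics.

**Remark 1.** The class (2.2) is invariant under nonsingular linear maps, so $S(H)$ does not depend on $\Sigma$. For each sliced statistic, $S(H)$ also bounds the ratio at its least favorable rotation of $H$. Treating the means as known only enlarges the class, so the upper bounds on $S(H)$ remain valid for unknown means. Maximizing this ratio over a linear class is also the criterion of the low-degree method (Kunisky et al., 2019).

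Let $\ell_K$ be the density of $(I+K)^{1/2}\mathbf Z$ divided by that of $\mathbf Z$. We use two conditions.

**C1.** For some $\kappa<\infty$, $E\ell_{xI}^2(\mathbf Z)\le\exp(\kappa x^2)$ whenever $|x|\le1/4$.

**C2.** The density of $\mathbf Z$ is $g(|z|)$ with $g$ continuously differentiable, and $K\mapsto\ell_K(\mathbf Z)$ is twice continuously differentiable in $L^2$ near $K=0$.

Under C2, put $\psi(r)=-rg'(r)/g(r)$. Then $J=\operatorname{Var}\psi(|\mathbf Z|)$ is the Fisher information for the logarithm of the scale.

**Remark 2.** Let $\mathbf G\sim\mathcal N(0,I_p)$. By $t_d$ we mean the law of $R\mathbf G$, where $R$ is independent of $\mathbf G$ and $R^{-2}$ is gamma with shape $d/2$ and a rate not depending on $p$. For $d>2$ we take $ER^2=1$. The normal law satisfies C1 and C2 with $\kappa=p$ and $J=2p$. The $t_d$ law satisfies them with $\kappa=d$ and $J=2pd/(p+d+2)$; see Section S1.

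Let $\sigma$ be the uniform probability on the unit sphere. For $\beta\sim\sigma$, put $u=\beta^\top H\beta$ and $\mu_k=Eu^k$. Then
$$\mu_1=\frac{\operatorname{tr}H}{p},\qquad \mu_2=\frac{\mathrm{RI}(H)}{p(p+2)}.$$
Let $\tilde P_H$ be the average of $P_{uI}$ over $u$. Under $\tilde P_H$, the two populations differ only by a random scale factor. Write $\bar L$ and $\tilde L$ for the densities of $\bar P_H$ and $\tilde P_H$ relative to $P_0$, and $\|\cdot\|_2$ for the $L^2(P_0)$ norm.

**Theorem 1.** *Under C1, every sliced statistic satisfies $\bar E_HT=\tilde E_HT$. Consequently, for every $\lambda\in[0,1]$,*
$$S(H)\le\|\lambda(\tilde L-1)+(1-\lambda)(\bar L-1)\|_2. \tag{2.3}$$

Thus the mean of a sliced statistic responds to a change of shape exactly as it does to a random change of scale. The identity is related to the scale-mixture behavior of typical projections studied by Diaconis and Freedman (1984), but it is exact. The step to (2.3) is the argument of Chapman and Robbins (1951).

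For normal data we can compute $S(H)$. Write $(a)_k=a(a+1)\cdots(a+k-1)$, and define $b_k$ by
$$\sum_{k\ge0}b_kz^k=\prod_{i=1}^N(1-c_i^2z)^{-1/2}.$$

**Theorem 2.** *If $\mathbf Z$ is standard normal, then*
$$S(H)^2=\sum_{k\ge1}\frac{(p/2)_k}{(1/2)_k}\,b_k\mu_k^2
=\frac{\nu(\operatorname{tr}H)^2}{2p}+\frac{(\nu^2+2\sum_ic_i^4)\,\mathrm{RI}(H)^2}{24p(p+2)}+\cdots. \tag{2.4}$$

For a kernel $k$, write
$$U[k]=\frac{\sum_{i\ne j}k(\mathbf X_i,\mathbf X_j)}{m(m-1)}+\frac{\sum_{i\ne j}k(\mathbf Y_i,\mathbf Y_j)}{n(n-1)}-\frac{2\sum_{i,j}k(\mathbf X_i,\mathbf Y_j)}{mn}.$$
The known-mean forms of the statistics of Jiang et al. (2023) and Li and Chen (2012) are
$$U_{\rm RI}=U[\,|x|^2|y|^2+2(x^\top y)^2\,],\qquad U_{\rm LC}=U[(x^\top y)^2].$$
For normal data with $\Sigma=I$, we show in Section S3 that
$$\mathrm{SNR}(U_{\rm RI})^2=\frac{\nu^2\,\mathrm{RI}(H)^2}{24p(p+2)}\{1+O(\nu^{-1})\}. \tag{2.5}$$
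Up to a factor $1+O(\nu^{-1})$, this is the second term of (2.4), which is the leading term for small traceless $H$.

### 2.1 Asymptotic properties

We first determine the sample size that sliced statistics require. Define
$$\eta(H)=\Big(\frac{\operatorname{tr}H}{p}\Big)^2+\frac{\|H\|^2}{p}.$$

**Theorem 3.** *(a) There is a universal $c>0$ such that, if C1 holds and $\kappa\nu\eta(H)\le c$, then*
$$S(H)^2\le\frac{21\,\kappa\nu\,\mathrm{RI}(H)}{p(p+2)}\le42\,\kappa\nu\,\eta(H).$$

*(b) Let $\mathbf Z\sim t_d$ with $d>0$ fixed, and let $m,n,p,H$ vary along any sequence. If $\nu\eta(H)\to0$, then $S(H)\to0$. If $\nu\eta(H)\to\infty$, then $S(H)\to\infty$. In the latter case, thresholding a sliced statistic that depends on $\Sigma$ and the spectrum of $H$ gives a test whose error probabilities tend to zero, uniformly over rotations of $H$.*

Integration over pairs of directions behaves differently. Since
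$$(x^\top y)^2=\iint(\alpha^\top x)(\beta^\top x)(\alpha^\top y)(\beta^\top y)\,\phi(\alpha)\phi(\beta)\,d\alpha\,d\beta,$$
$U_{\rm LC}$ is an integral of a function of $(W\alpha,W\beta)$. The following bound is a standard variance calculation, included for comparison.

**Proposition 1.** *Suppose $E\mathbf Z\mathbf Z^\top=I$, $k_4=E|\mathbf Z|^4/\{p(p+2)\}<\infty$ and $D\neq0$. Put*
$$r=\frac{3k_4\max_a\operatorname{tr}\Sigma_a^2}{\nu\operatorname{tr}D^2}.$$
*The test $U_{\rm LC}>\operatorname{tr}D^2/2$ has error probability at most $16(r+r^2)$ under both $P_0$ and $P_H$.*

Substitution in Theorem 3(a) and Proposition 1 gives the following separation.

**Corollary 1.** *Let $\mathbf Z\sim t_d$ with $d>4$ fixed, let $\Sigma=I$, and let $p$ be even. Let $H$ have eigenvalues $1/4$ and $-1/4$ in equal numbers. Then $S(H)^2\le3d\nu/p$ whenever $d\nu\le16cp$. The test in Proposition 1 has error probabilities $O(\nu^{-1})$, uniformly in $p$.*

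Next we determine constants. For $H\ne0$ with $\operatorname{tr}H=0$, define the local efficiency
$$\mathrm{eff}(H)=\limsup_{m,n\to\infty}\ \limsup_{t\to0}\frac{S(tH)}{S^*(tH)},$$
with $p$ fixed. In this limit $S^*(tH)$ is proportional to $\nu t^2$, so $\mathrm{eff}(H)$ can be read as a ratio of sample sizes.

**Theorem 4.** *Under C1 and C2, for every traceless $H\neq0$,*
$$\mathrm{eff}(H)^2\le\Big\{1+\frac{2(p^2+J)^2}{(p-1)(p+2)J^2}\Big\}^{-1}. \tag{2.6}$$

*(a) For normal data, equality holds and $\mathrm{eff}(H)^2=2(p-1)/(3p)$. When $\Sigma=I$, this efficiency is attained by $U_{\rm RI}$.*

*(b) For $t_d$ data with $d>0$ fixed, $p\cdot\mathrm{eff}(H)\to\sqrt2\,d$ as $p\to\infty$, uniformly in $H$.*

For spherical normal data, therefore, no change of weight or univariate statistic improves on $U_{\rm RI}$ in this local sense. For $t_d$ data, no such change avoids a loss of order $p$.

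### 2.2 Consequences for power

Cantelli's inequality turns a bound on the ratio into a bound on power.

**Corollary 2.** *Suppose $S(H)\to0$, and let $T$ be sliced with variance under $\bar P_H$ at most $M\operatorname{Var}_0T$, for a fixed $M$. For each $z>0$, the test $T>E_0T+z(\operatorname{Var}_0T)^{1/2}$ has power at most $M/(M+z^2)+o(1)$ against $\bar P_H$.*

More is true when the same univariate statistic is averaged uniformly over directions.

**Theorem 5.** *Let $\Sigma=I$ and $\mathbf Z_i=R_i\mathbf G_i\sim t_d$. Let $T=\int f(W\alpha)\,\sigma(d\alpha)$ with $E_0f^4(W\alpha)\le1$, and put $F=E_0(T\mid R_1,\dots,R_N)$. If $\nu\eta(H)\le c$, then under both $P_0$ and $P_H$,*
$$E(T-F)^2\le4p^{-1/2}+42\,\nu\eta(H).$$
*In particular, suppose that $p\to\infty$, $\nu\eta(H)\to0$, and $T$ has a continuous limiting null distribution. Then a test that compares $T$ with a nonrandom critical value and has limiting size $\theta$ also has limiting power $\theta$.*

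One might hope to bound the power of all sliced statistics without such conditions. This is impossible, because sufficiently irregular sliced statistics can imitate any test.

**Theorem 6.** *Fix $m,n,p$, two absolutely continuous laws for $W$, a Borel rejection region $\mathcal R$, and $\varepsilon>0$. There is a sliced statistic $0\le T\le1$ such that the symmetric difference of $\{T>0\}$ and $\mathcal R$ has probability less than $\varepsilon$ under both laws.*

## 3. Examples

We take $t_d$ data with fixed $d>4$ and $\Sigma=I$, and consider disturbances modeled on the three cases of Jiang et al. (2023).

**Case I:** $H=\omega I$, with $|\omega|\le1/4$.

**Case II:** $H_{i,i+1}=H_{i+1,i}=\omega$ and all other entries vanish, with $|\omega|\le1/8$.

**Case III:** $H_{ij}=\omega$ for $i\ne j$ and $H_{ii}=0$, with $p|\omega|\le1/4$.

Theorem 3 and Proposition 1 give the following orders of $\nu$.

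| Case | Threshold for the best sliced ratio | Sufficient for $U_{\rm LC}$ |
|---|---|---|
| I | $\omega^{-2}$ | $\omega^{-2}$ |
| II | $p\,\omega^{-2}$ | $\omega^{-2}$ |
| III | $p^{-1}\omega^{-2}$ | $p^{-1}\omega^{-2}$ |

The trace is large in Case I, and one eigenvalue dominates in Case III. The gap appears in Case II, where many eigenvalues of comparable size cancel in the trace.

## 4. Discussion

The cost of random integration depends on how well the data determine their own scale. A normal observation carries information of order $p$ about scale, and the local loss is a constant factor. A multivariate $t$ observation carries bounded information, and the loss is of order $p$. The $t$ family lies outside the pseudo-independent model of Jiang et al. (2023), so our results identify an obstacle to relaxing that model.

The class (2.2) does not include data-dependent weights, maxima over directions, or nonlinear combinations of several integrals. Our bounds for the whole class concern signal-to-noise ratios, and Theorem 6 explains why the power statements need further conditions. We have not determined the exact local efficiency for non-normal families at fixed $p$.

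## Supplementary Material

By Remark 1, we take $\Sigma=I$ in the proofs of Theorems 1–4. When treating a fixed $\alpha$, we absorb its length into $f$ and assume $|\alpha|=1$. Put $q=(p-1)(p+2)/2$, the dimension of the space of traceless symmetric matrices.

### S1. Verification of Remark 2

For the normal law, $E\ell_{xI}^2=(1-x^2)^{-p/2}\le e^{px^2}$. Also $\psi(r)=r^2$, so $J=2p$.

For $t_d$, multiplying $\mathbf Z$ by $(1+x)^{1/2}$ multiplies the rate of $R^{-2}$ by $1+x$. The resulting gamma likelihood ratio has second moment
$$\Big\{\frac{(1+x)^2}{1+2x}\Big\}^{d/2}=\Big(1+\frac{x^2}{1+2x}\Big)^{d/2}\le e^{dx^2},\qquad |x|\le1/4.$$
Its conditional expectation given $\mathbf Z$ is $\ell_{xI}(\mathbf Z)$, so Jensen's inequality gives C1. Moreover, $\psi(|\mathbf Z|)/(p+d)$ is $\mathrm{Beta}(p/2,d/2)$, which gives $J$.

Near $K=0$, the first three derivatives of $\ell_K(z)$ in $K$ are uniformly bounded for $t_d$. For the normal law they are bounded by a polynomial times $e^{|z|^2/8}$. Dominated convergence gives C2. ∎

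### S2. Proof of Theorem 1

Fix a unit vector $\alpha$ and put $v=\alpha^\top OHO^\top\alpha$. Under $P_{OHO^\top}$, the coordinates of $W\alpha$ are independent. By spherical symmetry, the $i$th is distributed as $(1+c_iv)^{1/2}$ times the first coordinate of $\mathbf Z$. This is also the law of $W\alpha$ under $P_{vI}$.

For Haar $O$, the variable $v$ has the law of $u$. Hence $W\alpha$ has the same law under $\bar P_H$ and $\tilde P_H$.

By convexity, independence and C1,
$$\|\tilde L-1\|_2^2\le E_u\Big\{\prod_iE\ell^2_{c_iuI}(\mathbf Z)-1\Big\}\le E(e^{\kappa\nu u^2}-1)<\infty. \tag{S.1}$$
Therefore
$$\bar E_H|f(\alpha,W\alpha)|=\tilde E_H|f(\alpha,W\alpha)|\le\|\tilde L\|_2\,\|f(\alpha,W\alpha)\|_2 .$$
The right side is $w$-integrable, and Fubini's theorem gives $\bar E_HT=\tilde E_HT$. It follows that
$$\bar E_HT-E_0T=E_0\big[(T-E_0T)\{\lambda(\tilde L-1)+(1-\lambda)(\bar L-1)\}\big].$$
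The Cauchy–Schwarz inequality gives (2.3). ∎

### S3. Proof of Theorem 2 and (2.5)

We use Hermite expansions of functions of projections, as in Donoho and Johnstone (1989).

The density of $\mathcal N(0,1+x)$ relative to $\mathcal N(0,1)$ is $\sum_jx^j\mathrm{He}_{2j}/(2^jj!)$, with squared norm $(1-x^2)^{-1/2}$. Multiplying over coordinates, the likelihood ratio of $y=W\alpha$ under $P_{uI}$ is
$$\sum_{k\ge0}u^kh_k(y).$$
Here $h_k$ lies in the Hermite space of degree $2k$ on $\mathbb R^N$, and $\|h_k\|_2^2=b_k$. The series converges in $L^2$, uniformly for $|u|\le1/4$. By Theorem 1, for square-integrable $f$,
$$\bar E_Hf(W\alpha)-E_0f(W\alpha)=\sum_{k\ge1}\mu_k\langle f,h_k\rangle. \tag{S.2}$$

Define
$$T_k=\int h_k(W\beta)\,\sigma(d\beta),\qquad \rho_k=\int(\alpha^\top\beta)^{2k}\sigma(d\beta)=\frac{(1/2)_k}{(p/2)_k}.$$
Mehler's formula gives $E_0\{h_k(W\beta)\mid W\alpha\}=(\alpha^\top\beta)^{2k}h_k(W\alpha)$. Hence
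$$E_0(T_k\mid W\alpha)=\rho_kh_k(W\alpha),\qquad E_0T_jT_k=\rho_kb_k1\{j=k\}. \tag{S.3}$$

The statistic $V_M=\sum_{k=1}^M\mu_kT_k/\rho_k$ is sliced and has null mean zero. By (S.2) and (S.3),
$$\bar E_HV_M=\operatorname{Var}_0V_M=\sum_{k=1}^Mb_k\mu_k^2/\rho_k .$$
Thus the series in (2.4) is at most $S(H)^2$, which is finite by (S.1). In particular, $V_M$ converges in $L^2(P_0)$ to some $V$.

By (S.3), $E_0\{f(W\alpha)V\}$ equals the right side of (S.2). Integrating in $\alpha$ shows that $\bar E_HT-E_0T=\operatorname{Cov}_0(T,V)$ for every sliced $T$. Therefore $S(H)^2\le\|V\|_2^2$, which proves equality. The first two terms follow from $b_1=\nu/2$ and $b_2=(\nu^2+2\sum_ic_i^4)/8$.

The kernel of $U_{\rm RI}$ equals $\int(\alpha^\top x)^2(\alpha^\top y)^2\phi(\alpha)\,d\alpha$. So $U_{\rm RI}$ is sliced, with mean $\mathrm{RI}(H)$. On symmetric matrices, the quadratic form $\mathrm{RI}$ has eigenvalue $p+2$ once and eigenvalue $2$ with multiplicity $q$. The covariance operator of $\mathbf G\mathbf G^\top$ is twice the identity. The doubly centered kernel thus has null second moment $4\{(p+2)^2+4q\}=12p(p+2)$, and
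$$\operatorname{Var}_0U_{\rm RI}=24p(p+2)\Big\{\frac1{m(m-1)}+\frac1{n(n-1)}+\frac2{mn}\Big\}.$$
The expression in braces is $\nu^{-2}\{1+O(\nu^{-1})\}$, which gives (2.5). ∎

### S4. Proof of Theorem 3

Write $\eta=\eta(H)$, and assume $H\neq0$.

**Lemma 1.** *We have $\mu_4\le81\mu_2^2$. There is a universal $c>0$ such that, if $0\le a\eta\le c$, then*
$$Ee^{2au^2}\le2e,\qquad E(e^{au^2}-1)\le21a\mu_2\le42a\eta .$$

*Proof.* Gaussian hypercontractivity gives $E\xi^4\le81(E\xi^2)^2$ for every polynomial $\xi$ of degree at most two in $\mathbf G$ (Janson, 1997, Chapter 5). Take $\xi=\mathbf G^\top H\mathbf G$, which is distributed as $|\mathbf G|^2u$ with independent factors. Since $E|\mathbf G|^8\ge(E|\mathbf G|^4)^2$, the first claim follows.

The map $\beta\mapsto\beta^\top H\beta$ is $2\|H\|$-Lipschitz on the sphere. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives a universal $c_0>0$ with
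$$E\exp\{c_0p(u-\mu_1)^2/\|H\|^2\}\le2 .$$
Take $c=\min(c_0,1)/4$. Then $2au^2\le4a\mu_1^2+4a(u-\mu_1)^2$ yields $Ee^{2au^2}\le2e$. Consequently,
$$E(e^{au^2}-1)\le aE(u^2e^{au^2})\le a\mu_4^{1/2}(2e)^{1/2}\le21a\mu_2 .$$
Finally, $\mu_2\le2\eta$ because $\operatorname{tr}H^2\le p\|H\|^2$. ∎

Part (a) follows from (2.3) with $\lambda=1$, (S.1), and Lemma 1 with $a=\kappa\nu$. With $\kappa=d$, it gives the first assertion of (b).

Now suppose that $\nu\eta\to\infty$. Let
$$\Lambda(x)=P\{(1+x)^{1/2}R|G_1|>1\},$$
where $G_1$ is standard normal. This function does not depend on $p$. Its derivative is continuous and positive, so $\Lambda'\ge\gamma>0$ on $[-1/4,1/4]$. For $\epsilon>0$, define
$$\Delta(\alpha)=\frac1m\sum_{i\le m}1\{|\alpha^\top\mathbf W_i|>1\}-\frac1n\sum_{i>m}1\{|\alpha^\top\mathbf W_i|>1\},$$
$$T=\sigma\{\alpha:|\Delta(\alpha)|>\gamma\epsilon/2\}.$$
Put $\pi=P(|u|\ge\epsilon)$ and $\delta=2\exp(-\nu\gamma^2\epsilon^2/2)$.

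Under $P_0$ we have $E\Delta(\alpha)=0$. Under $P_{H'}$, for any rotation $H'$ of $H$, we have $|E\Delta(\alpha)|\ge\gamma|\alpha^\top H'\alpha|$. In both cases Hoeffding's inequality gives
$$P\{|\Delta(\alpha)-E\Delta(\alpha)|\ge\gamma\epsilon/2\}\le\delta .$$
Therefore $E_0T^2\le E_0T\le\delta$ and $E_{H'}T\ge\pi(1-\delta)$.

Markov's inequality gives $P_0(T>\pi/2)\le2\delta/\pi$. Applied to the measure of the directions with $|\alpha^\top H'\alpha|\ge\epsilon$ that are not counted in $T$, it also gives $P_{H'}(T\le\pi/2)\le2\delta$. Both remaining assertions thus follow if $\delta/\pi^2\to0$. We choose $\epsilon$ as follows.

- If $\mu_1^2\ge\|H\|^2/p$, take $\epsilon=|\mu_1|/2$. Then $\nu\epsilon^2\ge\nu\eta/8$. Lemma 1 and the Paley–Zygmund inequality give $\pi\ge P(u^2\ge\mu_2/4)\ge1/144$.
- Otherwise, take $\epsilon=\|H\|/2$. Then $\nu\epsilon^2\ge p\nu\eta/8$. We have $|u|\ge\epsilon$ within distance $1/4$ of a unit eigenvector whose eigenvalue has modulus $\|H\|$. At most $9^p$ caps of this radius cover the sphere, so $\pi\ge9^{-p}$.

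In both cases $\delta/\pi^2\to0$. ∎

### S5. Proof of Proposition 1

Use the trace inner product on symmetric matrices. Put $\xi_i=\mathbf W_i\mathbf W_i^\top-E\mathbf W_i\mathbf W_i^\top$. Let $\bar\xi_a$ and $\Gamma_a$ be the sample mean and the covariance operator of these matrices in group $a$. Then
$$U_{\rm LC}=\operatorname{tr}D^2+2\langle D,\bar\xi_1-\bar\xi_2\rangle+U_0,$$
where $U_0$ is the two-sample statistic with kernel $\langle\xi_i,\xi_j\rangle$. The last two terms are centered and uncorrelated.

The fourth moments of $\mathbf Z$ are $k_4$ times those of $\mathbf G$. A covariance operator is dominated by the corresponding second-moment operator. Hence, with $\tau=3k_4\max_a\operatorname{tr}\Sigma_a^2$,
$$\operatorname{tr}\Gamma_a^2\le E(\mathbf Z_1^\top\Sigma_a\mathbf Z_2)^4=3k_4^2\{(\operatorname{tr}\Sigma_a^2)^2+2\operatorname{tr}\Sigma_a^4\}\le\tau^2 .$$
It follows that $\|\Gamma_a\|\le\tau$ and $\operatorname{tr}\Gamma_1\Gamma_2\le\tau^2$. Therefore
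$$\operatorname{Var}_HU_{\rm LC}\le4\tau\operatorname{tr}D^2/\nu+4\tau^2/\nu^2 .$$
Under $P_0$ the mean is zero. The variance is at most $4\tau^2/\nu^2$, since $\Sigma$ is a convex combination of $\Sigma_1$ and $\Sigma_2$. Chebyshev's inequality completes the proof. ∎

### S6. Proof of Theorem 4

By C2, $\ell_K=1+s_K+a_K+o(\|K\|^2)$ in $L^2$, where $s_K$ is linear and $a_K$ is quadratic in $K$. Both have mean zero because $E\ell_K=1$. Writing $\hat z=z/|z|$, differentiation gives
$$s_K(z)=\tfrac12\{\psi(|z|)\,\hat z^\top K\hat z-\operatorname{tr}K\}.$$
In particular, $E\psi(|\mathbf Z|)=p$.

Multiply the expansions of $\ell_{c_iK}(\mathbf W_i)$, using independence to control the remainder. Then average over $K=tOHO^\top$, or over $K=tuI$. Both random matrices have mean zero because $\operatorname{tr}H=0$. At the disturbance $tH$ we obtain, in $L^2(P_0)$,
$$\bar L-1=t^2\Big\{\sum_{i<j}c_ic_jA(\mathbf W_i,\mathbf W_j)+\sum_ic_i^2\bar a(\mathbf W_i)\Big\}+o(t^2),$$
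$$\tilde L-1=t^2\Big\{\sum_{i<j}c_ic_jB(\mathbf W_i,\mathbf W_j)+\sum_ic_i^2\tilde a(\mathbf W_i)\Big\}+o(t^2).$$
Here $\bar a$ and $\tilde a$ are centered and do not depend on $m,n$. The kernels are $A=E_O(s_{OHO^\top}\otimes s_{OHO^\top})$ and $B=\mu_2\,s_I\otimes s_I$, and both are centered in each argument.

The orthogonal group acts irreducibly on traceless symmetric matrices. The covariance operator of $OHO^\top$ on that space is therefore $\operatorname{tr}H^2/q$ times the identity. Thus
$$A(z,z')=\frac{\operatorname{tr}H^2}{4q}\,\psi(|z|)\psi(|z'|)\Big\{(\hat z^\top\hat z')^2-\frac1p\Big\},$$
$$B(z,z')=\frac{\mu_2}{4}\{\psi(|z|)-p\}\{\psi(|z'|)-p\}.$$
Radius and direction are independent. The variable $(\hat z^\top\hat z')^2$ has mean $1/p$ and variance $4q/\{p(p+2)\}^2$. Since $\mu_2=2\operatorname{tr}H^2/\{p(p+2)\}$,
$$\langle A,B\rangle=0,\qquad\|A\|_2^2=\frac{\mu_2^2(p^2+J)^2}{16q},\qquad\|B\|_2^2=\frac{\mu_2^2J^2}{16}.$$

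Put $Q=\sum_{i<j}c_i^2c_j^2$. As $\sum_ic_i^4\le\nu$, we have $Q=\nu^2/2+O(\nu)$. By orthogonality,
$$\lim_{t\to0}t^{-4}\|\lambda(\tilde L-1)+(1-\lambda)(\bar L-1)\|_2^2=Q\{\lambda^2\|B\|_2^2+(1-\lambda)^2\|A\|_2^2\}+O(\nu).$$
Since $S^*=\|\bar L-1\|_2$, the choice $\lambda=0$ gives
$$\lim_{t\to0}t^{-4}S^*(tH)^2=Q\|A\|_2^2+O(\nu). \tag{S.4}$$
Now take $\lambda=\|A\|_2^2/(\|A\|_2^2+\|B\|_2^2)$ in (2.3). This gives $\mathrm{eff}(H)^2\le(1+\|A\|_2^2/\|B\|_2^2)^{-1}$, which is (2.6).

*Part (a).* For $J=2p$, the right side of (2.6) is $2(p-1)/(3p)$. By (2.5) and (S.4), the iterated limit of $\mathrm{SNR}(U_{\rm RI})^2/S^*(tH)^2$ is
$$\frac{\mu_2^2\,p(p+2)/24}{\mu_2^2\,p^2(p+2)^2/(32q)}=\frac{2(p-1)}{3p}.$$

*Part (b).* Since $J\to2d$, (2.6) gives $\limsup_p\,p\cdot\mathrm{eff}(H)\le\sqrt2\,d$.

For the converse, let $s$ be the score at $x=0$ of the family $(1+x)^{1/2}R$. It is centered, with $\|s\|^2=d/2$. In the rest of this proof, norms and inner products refer to the law of $R$. Choose a bounded continuous $h$ with $Eh(RG_1)=0$ such that $\bar h(r)=Eh(rG_1)$ is not identically zero. Consider the sliced statistic
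$$T=\int\sum_{i<j}c_ic_j\,h(\alpha^\top\mathbf W_i)h(\alpha^\top\mathbf W_j)\,\sigma(d\alpha).$$
We have $E\bar h\{(1+x)^{1/2}R\}=x\langle\bar h,s\rangle+o(x)$. Theorem 1 therefore gives
$$\bar E_{tH}T=t^2\mu_2Q\langle\bar h,s\rangle^2+o(t^2).$$
Also $E_0T=0$, and
$$\operatorname{Var}_0T=Q\iint\{Eh(\alpha^\top\mathbf Z)h(\beta^\top\mathbf Z)\}^2\,\sigma(d\alpha)\sigma(d\beta).$$
The integrand is a bounded continuous function of $\alpha^\top\beta$ that does not depend on $p$, and its value at zero is $\|\bar h\|^4$. So the double integral tends to $\|\bar h\|^4$ as $p\to\infty$.

Since $\|A\|_2\sim p\mu_2/(2\sqrt2)$, (S.4) yields
$$\liminf_{p\to\infty}\,p\cdot\mathrm{eff}(H)\ge2\sqrt2\,\langle\bar h,s\rangle^2/\|\bar h\|^2 .$$
The factor $\mu_2$ cancels, so this holds uniformly in $H$.

Finally, $E\cos(\omega rG_1)=e^{-\omega^2r^2/2}$. By uniqueness of Laplace transforms, these functions span a dense subspace of $L^2$ of the law of $R$. Centered linear combinations of cosines therefore make $\bar h$ arbitrarily close to $s$. The lower bound then approaches $2\sqrt2\,\|s\|^2=\sqrt2\,d$. ∎

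### S7. Proof of Theorem 5

Write $\mathbf R=(R_1,\dots,R_N)$, $u_\alpha=\alpha^\top H\alpha$ and $M_j=E_0\{f^j(W\alpha)\mid\mathbf R\}$. The variable $M_j$ does not depend on $\alpha$, and $F=M_1$.

Given $\mathbf R$, the vector $W\alpha$ is normal. Its conditional likelihood ratio, of $P_H$ to $P_0$, has second moment
$$\prod_i(1-c_i^2u_\alpha^2)^{-1/2}\le e^{\nu u_\alpha^2}.$$
The Cauchy–Schwarz inequality and Lemma 1 give
$$\{E_H(T\mid\mathbf R)-F\}^2\le M_2\,E(e^{\nu u^2}-1)\le42\nu\eta M_2, \tag{S.5}$$
$$v_\alpha:=E_H\{f^2(W\alpha)\mid\mathbf R\}\le M_4^{1/2}e^{\nu u_\alpha^2/2}.$$

Given $\mathbf R$, the pairs $(\alpha^\top\mathbf W_i,\beta^\top\mathbf W_i)$ are independent and bivariate normal. Their correlations are at most
$$\varrho(\alpha,\beta)=\tfrac43(|\alpha^\top\beta|+|\alpha^\top H\beta|)$$
in absolute value. Expanding in product Hermite polynomials, as in the proof of Gebelein's inequality, gives
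$$|\operatorname{Cov}_H\{f(W\alpha),f(W\beta)\mid\mathbf R\}|\le\varrho(\alpha,\beta)(v_\alpha v_\beta)^{1/2}\le\varrho(\alpha,\beta)\frac{v_\alpha+v_\beta}2 .$$
For every $\alpha$, $\int\varrho(\alpha,\beta)\,\sigma(d\beta)\le2p^{-1/2}$. Since $EM_4\le1$, Lemma 1 yields
$$E\operatorname{Var}_H(T\mid\mathbf R)\le2p^{-1/2}Ee^{\nu u^2/2}\le2(2e)^{1/4}p^{-1/2}\le4p^{-1/2}.$$
Adding the expectation of (S.5) proves the bound under $P_H$. The case $H=0$ gives the bound under $P_0$.

The law of $F$ is the same under both hypotheses. When the bound tends to zero, $T$ therefore has the same limiting distribution under both. If that distribution is continuous, both distribution functions converge uniformly, which proves the last assertion. ∎

### S8. Proof of Theorem 6

We use the prescribed projection theorem of Falconer (1986), in the following form. Let $1\le k<l$. For each $k$-dimensional subspace $V$ of $\mathbb R^l$, let a set $\Omega_V\subset V$ be given, with $\{(V,x):x\in\Omega_V\}$ measurable. Then there is a Borel set $\Omega\subset\mathbb R^l$ such that, for almost every $V$, the orthogonal projection $\Pi_V\Omega$ differs from $\Omega_V$ by a set of $k$-dimensional measure zero.

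Write $W=(B,y)$, where $y\in\mathbb R^N$ is the last column. Associate with $W$ the affine subspace
$$\mathcal A_W=\{(t,Bt+y):t\in\mathbb R^{p-1}\}\subset\mathbb R^{p-1+N}.$$
Let $V_B$ be the orthogonal complement of its direction space. The map $B\mapsto V_B$ is a smooth chart of the Grassmannian of $N$-dimensional subspaces. For fixed $B$, the map $y\mapsto\Pi_{V_B}(0,y)$ is a linear isomorphism onto $V_B$.

Apply the theorem with
$$\Omega_{V_B}=\{\Pi_{V_B}(0,y):(B,y)\in\mathcal R\},$$
and with empty sets outside the chart. The subspace $\mathcal A_W$ meets $\Omega$ exactly when $\Pi_{V_B}(0,y)\in\Pi_{V_B}\Omega$. By Fubini's theorem, the analytic set
$$\mathcal R'=\{W:\mathcal A_W\cap\Omega\ne\emptyset\}$$
agrees with $\mathcal R$ up to a Lebesgue null set.

Let $\mathsf P$ be the sum of the two given laws. The Jankov–von Neumann selection theorem gives a universally measurable choice of a point of $\mathcal A_W\cap\Omega$ for $W\in\mathcal R'$. The image of $\mathsf P$ under this choice is a finite Borel measure carried by $\Omega$, so it is inner regular. Hence there is a compact $C\subset\Omega$ such that $\{W:\mathcal A_W\cap C\ne\emptyset\}$ differs from $\mathcal R$ by $\mathsf P$-measure less than $\varepsilon/2$.

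Let $C_\delta$ be the open $\delta$-neighborhood of $C$. Since $\mathcal A_W$ is closed and $C$ is compact, the events $\{\mathcal A_W\cap C_\delta\ne\emptyset\}$ decrease to $\{\mathcal A_W\cap C\ne\emptyset\}$ as $\delta\downarrow0$. Choose $\delta$ so that the difference has $\mathsf P$-measure less than $\varepsilon/2$, and set
$$T=\int_{\mathbb R^{p-1}}1\{(t,Bt+y)\in C_\delta\}\,\phi(t)\,dt .$$
This statistic is sliced, because $Bt+y=W\alpha$ for $\alpha=(t^\top,1)^\top$. Since $C_\delta$ is open, $T>0$ exactly when $\mathcal A_W$ meets $C_\delta$. ∎
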